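\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Subgroup Generalization without PAC-Bayes:\\
A Short Proof of the Depth-Dependent Bound for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) can generalize unevenly across nodes with different levels of homophily.
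Deng, Zhou, Kannan and Prasanna describe how this effect depends on depth through a subgroup generalization bound, whose PAC-Bayesian proof spans three papers.
We give a one-page proof that uses a finite cover of the weights, a lower bound on a Gaussian density, and Hoeffding's inequality.
It holds for all classifiers simultaneously and gives smaller error terms.
The printed statement cannot be proved verbatim: it omits an absolute value, misplaces an exponent, and leaves out hypotheses that its proof inherits.
We give a counterexample for each defect and prove the corrected statement.
For independently sampled features, a second short argument needs none of the inherited hypotheses.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) classify a node after averaging features over its neighborhood.
What the average says about the label depends on the node's \textit{homophily} and on the number of hops.
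A classifier fitted to one group of nodes may therefore transfer poorly to another, to an extent that changes with depth.

Deng et al.~\cite[Theorem~3.3]{deng} quantify this effect.
For $L$ hops of aggregation followed by an $L'$-layer perceptron, they bound the gap between the loss on a test subgroup $m$ and the margin loss on the training set $S$ by
\begin{equation}\label{eq:printed}
\mathcal{O}\Bigl(\frac{\rho}{\sigma^2}\bigl(\epsilon_m+\rho\,(p_S-p_m)\,\Gamma_{L-1}\bigr)\Bigr)
+\mathcal{O}\Bigl(\frac{\|W\|^2\epsilon_m^{2/L'}}{N_S^{\alpha}}\Bigr)
+\mathcal{O}\Bigl(\frac{\ln(1/\delta)}{N_S^{2\alpha}}\Bigr),
\end{equation}
in notation recalled below.
Their proof inserts an estimate on label posteriors into the one-hop analysis of Mao et al.~\cite{mao}, which in turn adapts the PAC-Bayesian analysis of Ma et al.~\cite{ma}.
We know of no other proof.

We show that the PAC-Bayesian machinery can be removed.
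Cover the weights by finitely many cells on which the network barely changes.
Under the hypotheses of that analysis, the classifiers that transfer badly occupy too little volume to fill a cell.
So we pick one classifier that transfers well from each cell, and apply Hoeffding's inequality to this finite list.
The paper makes three contributions.

\textbf{A short proof:} We prove the corrected form of~\eqref{eq:printed} without using any result of~\cite{deng,mao,ma} (Theorem~\ref{thm:main}).

\textbf{Fewer hypotheses for sampled features:} When the nodes are independent samples, the data model and the architecture alone imply a stronger bound (Theorem~\ref{thm:sampled}).

\textbf{Necessary corrections:} Three examples show why the printed statement has to be amended (Proposition~\ref{prop:counter}).

\section{Preliminaries}

Each node $v$ has a label $y_v\in\{+1,-1\}$ and an $L$-hop aggregated feature $\f_v\in\R^F$, where $L\ge1$.
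The training set $\V_S$ and the test subgroup $\V_m$ are disjoint and have sizes $N_S$ and $N_m$.
Related work is discussed in Appendix~\ref{sec:related}.

\noindent\textbf{Margin loss.}
For a classifier $\theta$, let $z_\theta(\f)$ be the logit of class $+1$ minus the logit of class $-1$.
For $i\in\{S,m\}$ and $t\ge0$, put
\[
\hL_i^{t}(\theta)=\frac1{N_i}\sum_{v\in\V_i}\mathbf 1\bigl[y_vz_\theta(\f_v)\le t\bigr],
\qquad
\gL_i^{t}(\theta)=\E\bigl[\hL_i^{t}(\theta)\mid\text{features}\bigr].
\]
A margin $\gamma>0$ is fixed throughout.

\noindent\textbf{Near sets.}
Let $\epsilon_m=\max_{u\in\V_m}\min_{v\in\V_S}\|\f_u-\f_v\|$.
The \textit{near set} of $v\in\V_S$ is $\{u\in\V_m:\|\f_u-\f_v\|\le\epsilon_m\}$.
The near sets cover $\V_m$.

\section{Understanding the Subgroup Generalization Bound}

\subsection{Tracing the Hypotheses: What Does the Bound Assume?}

The first two assumptions are the contextual stochastic block model with common variance and the architecture of~\cite{deng}, in the form used by the proof there.

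\begin{assumption}[Data model]\label{ass:data}
Subgroup $i$ has probability $\Pr(i)$, homophily $p_i\in[0,1]$, and $q_i=1-p_i$.
The nodes of $\V_S$ and $\V_m$ come from subgroups with homophily $p_S$ and $p_m$.
The class means start from $\vmu^{(0)}_{+1,i}=\vmu_1$ and $\vmu^{(0)}_{-1,i}=\vmu_2$, and aggregation updates them by
\begin{equation}\label{eq:rec}
\vmu^{(\ell)}_{y,i}=p_i\,\E_o\bigl[\vmu^{(\ell-1)}_{y,o}\bigr]+q_i\,\E_o\bigl[\vmu^{(\ell-1)}_{-y,o}\bigr],\qquad o\sim\Pr.
\end{equation}
A node of subgroup $i$ has a uniform label $y$ and aggregated feature $N(\vmu^{(L)}_{y,i},\sigma^2\mathbf I)$.
Given the features, the labels are independent, and $y_v$ follows the resulting posterior given $\f_v$.
\end{assumption}

Write $\w=\vmu_1-\vmu_2$, $\rho=\|\w\|$, $\bar\vmu=(\vmu_1+\vmu_2)/2$, and
\begin{equation}\label{eq:Delta}
\Gamma_{L-1}=\bigl(\E_o[p_o-q_o]\bigr)^{L-1},\qquad
\Delta_m=\kappa\,\frac{\rho+k\sigma}{\sigma^2}\Bigl(\epsilon_m+\rho\,\bigl|(p_S-p_m)\Gamma_{L-1}\bigr|\Bigr).
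\end{equation}
Here $\Gamma_0=1$, and $\kappa\ge\frac12$ and $k\ge1$ are any constants.
Apart from the absolute value, $\kappa=4$ gives the explicit first term in~\cite[Appendix~B]{deng}.
The first $\mathcal O$ in~\eqref{eq:printed} is obtained there by absorbing the factor $\kappa(1+k\sigma/\rho)$.

\begin{assumption}[GNN model]\label{ass:model}
The two logits are $W_{L'}\operatorname{ReLU}(\cdots\operatorname{ReLU}(W_1\f))$, with hidden width $d$.
The architecture is fixed, and the weights form a vector $\theta\in\R^n$ of squared length $\|W\|^2=\sum_l\|W_l\|_F^2$.
\end{assumption}

Let $T_\theta=\max_l\|W_l\|_2$.
Call $\theta$ \textit{flat} if $T_\theta^{L'}\epsilon_m\le\gamma/8$, and \textit{steep} otherwise.
The remaining hypotheses are absent from the statement in~\cite{deng}, but belong to the argument behind it.

\begin{assumption}[Inherited hypotheses]\label{ass:inh}
There are constants $B,C>0$ and $0<\alpha<\frac14$, independent of $N_S$, such that:
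\begin{enumerate}
\item[(a)] The near sets are disjoint and have equal size.
\item[(b)] Classifiers lie in $\Theta=\{\theta:\|W_l\|_F\le C\text{ for all }l\}$, and $\|\f_v\|\le B$ on $\V_S\cup\V_m$.
\item[(c)] The average of $|\langle\w,\f_v-\bar\vmu\rangle|$ over $v\in\V_S$ is at most $\rho(\rho+k\sigma)$.
\item[(d)] If $\epsilon_m>0$, the Gaussian measure $P=N(0,s^2\mathbf I)$ on $\R^n$ with
$s^2=\dfrac{(\gamma/(8\epsilon_m))^{2/L'}}{2d\,(N_S^\alpha+\ln(2dL'))}$ satisfies
\[
P\Bigl(\theta\text{ is steep and }\gL_m^{\gamma/4}(\theta)-\gL_S^{\gamma/2}(\theta)>\Delta_m+N_S^{-\alpha}\Bigr)\le e^{-N_S^{2\alpha}}.
\]
\end{enumerate}
\end{assumption}

Parts (a) and (b) are Assumptions~2 and~4 of~\cite{ma}.
Part (c) follows from the bound $\|\f_v-\vmu^{(L)}_{\pm1,S}\|\le\rho+k\sigma$ used in~\cite[Lemma~B.1]{deng}, since $\bar\vmu$ is the midpoint of these two means.
Part (d) is Assumption~3 of~\cite{ma}, taken at the prior variance that produces the second term of~\eqref{eq:printed} in the PAC-Bayesian proof.
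We ask for slightly less than they do.
They bound the probability conditional on steepness, and in place of $\Delta_m$ they have $2\epsilon_m$ times the Lipschitz constant of the posterior, which here is at most $\rho\epsilon_m/(2\sigma^2)\le\Delta_m$.

\subsection{The Bound at Every Depth: Fixed and Sampled Features}

\begin{theorem}[Subgroup generalization bound]\label{thm:main}
Fix the features, and suppose that Assumptions~\ref{ass:data}--\ref{ass:inh} hold.
Let $N_S$ exceed a threshold depending only on $\alpha,\gamma,B,C$ and the architecture.
For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the training labels, all $\theta\in\Theta$ satisfy
\begin{equation}\label{eq:main}
\gL_m^0(\theta)-\hL_S^\gamma(\theta)\le
\Delta_m+\frac{\|W\|^2\,\epsilon_m^{2/L'}}{(\gamma/8)^{2/L'}N_S^\alpha}+\frac{\ln(3/\delta)}{N_S^{2\alpha}}.
\end{equation}
\end{theorem}

All proofs are in Appendix~\ref{sec:proof}. We note three properties.
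\textbf{Prop.1:} Once the absolute value is restored, \eqref{eq:main} implies the explicit inequality in~\cite[Appendix~B]{deng} term by term, and saves a factor $d$ in the second term.
\textbf{Prop.2:} The proof gives more. The second term can be replaced by $N_S^{-\alpha}$ for steep classifiers and by $0$ for flat ones, and the third by $\mathcal O(\sqrt{\ln(3/\delta)/N_S})$.
\textbf{Prop.3:} The threshold on $N_S$ does not depend on $L$, $m$, $\epsilon_m$ or $\delta$.

One may instead regard the Gaussian features as part of the random sample.
If the nodes are independent, Assumption~\ref{ass:inh} can then be dropped.

\begin{theorem}[Sampled features]\label{thm:sampled}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:model} hold, that the pairs $(\f_v,y_v)$ are independent, and that $N_m\ge N_S$.
Take any $0<\alpha<\frac14$, and let $N_S$ exceed a threshold depending only on $\alpha$ and the architecture.
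For every $\delta\in(0,1)$, with probability at least $1-\delta$ over features and labels, all $\theta\in\R^n$ satisfy
\[
\gL_m^0(\theta)-\hL_S^\gamma(\theta)\le
\frac{\rho\,|(p_S-p_m)\Gamma_{L-1}|}{\sqrt{2\pi}\,\sigma}+\frac{\ln(3/\delta)}{N_S^{2\alpha}}.
\]
The right side is at most that of~\eqref{eq:main}.
If the test loss is also averaged over the features, no condition on $N_m$ is needed.
\end{theorem}

\subsection{Failure of the Printed Statement on Explicit Examples}

Theorem~\ref{thm:main} departs from the printed statement in three ways.
\textbf{First}, the homophily term has an absolute value, as it does in the one-hop bound of~\cite{mao}.
\textbf{Second}, $\Gamma_{L-1}$ is the power of an expectation, as computed in the proof in~\cite{deng}.
The statement there has $\widetilde\Gamma_{L-1}=\E_o[(p_o-q_o)^{L-1}]$ instead.
When $L$ is odd or $L=2$, Jensen's inequality gives $|\Gamma_{L-1}|\le|\widetilde\Gamma_{L-1}|$, so our bounds also hold with that coefficient.
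\textbf{Third}, the inherited hypotheses are stated, the strongest being (d).

\begin{proposition}[The corrections are needed]\label{prop:counter}
Theorem~\ref{thm:main} becomes false, even with its three terms multiplied by constants, after any one of the following changes:
\begin{enumerate}
\item[(i)] removing the absolute value from the first term of~\eqref{eq:main};
\item[(ii)] replacing $\Gamma_{L-1}$ by $\widetilde\Gamma_{L-1}$;
\item[(iii)] deleting Assumption~\ref{ass:inh}(d), provided the constant in the first term does not depend on the weight bound $C$.
\end{enumerate}
\end{proposition}

In particular, conclusions drawn from the sign of $(p_S-p_m)\Gamma_{L-1}$ need a separate justification.
The experiments of~\cite{deng} are unaffected.

\section{Proposed Proof: One Good Classifier per Cell}

\subsection{The Argument in Outline}

The label posterior is a logistic function, so its Lipschitz bound shows that every flat classifier transfers from $\V_S$ to $\V_m$.
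The steep classifiers that fail to transfer have Gaussian measure at most $e^{-N_S^{2\alpha}}$.
A fixed cell of weights has the much larger measure $e^{-\mathcal O(N_S^{\alpha})}$.
Hence each cell contains a classifier that transfers, and the slack in the margin lets it represent the whole cell.

\subsection{Discussion and Analysis}

\noindent\textbf{Comparison with the PAC-Bayesian proof.}
The route through~\cite{deng,mao,ma} needs a change-of-measure theorem for random classifiers, its derandomization, an exponential moment bound for the loss discrepancy, tail bounds for Gaussian matrices, a perturbation bound for ReLU networks, and a union bound over weight scales.
One cover and one volume comparison replace these steps.
The estimate on ratios of Gaussian densities in~\cite[Lemma~B.1]{deng} becomes the single inequality~\eqref{eq:post}.

\noindent\textbf{Sample size.}
As in~\cite{deng}, the result is for sufficiently large $N_S$.
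Our threshold depends on the number of weights, and we have not tried to optimize it.

\section{Conclusion}

The corrected subgroup bound of Deng et al.\ follows from a covering argument and Hoeffding's inequality.
Its homophily term comes from the slope of the logistic posterior, and its weight-norm term serves only to absorb the slack $N_S^{-\alpha}$ in an inherited hypothesis.
For independently sampled features, the weight-norm and feature-distance terms both disappear.

\appendix

\section{Related Work}\label{sec:related}

\subsection{Subgroup bounds for graph neural networks}
Ma et al.~\cite{ma} set up the fixed-feature framework, building on the margin analysis of Neyshabur et al.~\cite{neyshabur}.
The split into small and large weights and the averaging over near sets are their ideas, and we keep both.
Mao et al.~\cite{mao} add the homophily difference for one hop.
Deng et al.~\cite{deng} derive and solve the recursion~\eqref{eq:rec} for any depth, a calculation we repeat below.
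More recently, Liu et al.~\cite{liu} control a PAC-Bayesian loss discrepancy by a Wasserstein distance, and Park et al.~\cite{park} prove margin bounds by optimal transport.
The main bound of~\cite{park} multiplies a transport cost by the classifier's rate of change, whereas the first term of~\eqref{eq:main} does not involve the classifier.

\subsection{Uniform convergence and distribution shift}
Combining a cover at the scale of the margin with a union bound is classical~\cite{ab}, as is the logistic posterior of two Gaussians with equal covariance.
The step we add is the volume comparison that selects the representatives of the cover.
Theorem~\ref{thm:sampled} applies the total variation argument from domain adaptation~\cite{bendavid} to the present model.

\section{Proof}\label{sec:proof}

We write $N=N_S$ and $\epsilon=\epsilon_m$.
The only result quoted for Theorem~\ref{thm:main} is Hoeffding's inequality~\cite{hoeffding}: an average of $N$ independent $[0,1]$-valued variables falls more than $\xi$ below its mean with probability at most $e^{-2N\xi^2}$.

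\begin{lemma}\label{lem:flat}
Under the assumptions of Theorem~\ref{thm:main}, every flat $\theta$ and every $t\ge0$ satisfy
$\gL_m^{t}(\theta)\le\gL_S^{t+\gamma/4}(\theta)+\Delta_m$.
\end{lemma}

\begin{proof}
On means of the form $\bar\vmu+ya_i\w/2$, the recursion~\eqref{eq:rec} acts by $a_i\mapsto(p_i-q_i)\E_o[a_o]$. Starting from $a_i=1$, we obtain
\begin{equation}\label{eq:means}
\vmu^{(L)}_{y,i}=\bar\vmu+ya_i\w/2,\qquad a_i=(2p_i-1)\Gamma_{L-1}\in[-1,1].
\end{equation}
By Bayes' rule, a node $v$ of subgroup $i$ has label $+1$ with probability
$\eta_v=\varphi(a_i\langle\w,\f_v-\bar\vmu\rangle/\sigma^2)$, where $\varphi(x)=1/(1+e^{-x})$ is $\frac14$-Lipschitz.
For $u$ in the near set of $v$, this gives
\begin{equation}\label{eq:post}
\begin{aligned}
|\eta_u-\eta_v|
&\le\frac{\bigl|a_m\langle\w,\f_u-\f_v\rangle+(a_m-a_S)\langle\w,\f_v-\bar\vmu\rangle\bigr|}{4\sigma^2}\\
&\le\frac{\rho\epsilon+2\,|(p_S-p_m)\Gamma_{L-1}|\,|\langle\w,\f_v-\bar\vmu\rangle|}{4\sigma^2}.
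\end{aligned}
\end{equation}
Each logit is $T_\theta^{L'}$-Lipschitz, so flatness gives $|z_\theta(\f_u)-z_\theta(\f_v)|\le\gamma/4$. Therefore
\[
\Pr\bigl(y_uz_\theta(\f_u)\le t\bigr)
\le\Pr\bigl(y_uz_\theta(\f_v)\le t+\tfrac\gamma4\bigr)
\le\Pr\bigl(y_vz_\theta(\f_v)\le t+\tfrac\gamma4\bigr)+|\eta_u-\eta_v|.
\]
Average over $u\in\V_m$.
By Assumption~\ref{ass:inh}(a), the corresponding $v$ is uniform on $\V_S$.
By Assumption~\ref{ass:inh}(c), the average of~\eqref{eq:post} is at most $\Delta_m$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\textit{Step 1: cover the weights.}
The map $(\theta,\f)\mapsto z_\theta(\f)$ is uniformly continuous on the compact set $\Theta\times\{\|\f\|\le B\}$.
So $\Theta$ is covered by nonempty relatively open cells $U_1,\dots,U_J$, independent of $N$, such that $|z_\theta(\f)-z_{\theta'}(\f)|\le\gamma/4$ whenever $\theta,\theta'$ share a cell and $\|\f\|\le B$.
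For such $\theta,\theta'$,
\begin{equation}\label{eq:shift}
\hL_i^{t}(\theta)\le\hL_i^{t+\gamma/4}(\theta')
\quad\text{and}\quad
\gL_i^{t}(\theta)\le\gL_i^{t+\gamma/4}(\theta').
\end{equation}
Each cell has positive volume, because $\Theta$ is a product of balls.

\textit{Step 2: choose representatives.}
We claim that, for large $N$, every cell $U_j$ contains a point $\theta_j$ with
\begin{equation}\label{eq:good}
\gL_m^{\gamma/4}(\theta_j)\le\gL_S^{\gamma/2}(\theta_j)+\Delta_m+N^{-\alpha}.
\end{equation}
Suppose $U_j$ contains none.
By Lemma~\ref{lem:flat}, all its points are steep, so $\gamma/(8C^{L'})<\epsilon\le2B$.
Hence $cN^{-\alpha}\le s^2\le C^2$, where $c>0$ depends only on $\gamma,B,d,L'$.
Bounding the density of $P$ from below on $\Theta$ and applying Assumption~\ref{ass:inh}(d), we get
\[
\operatorname{vol}(U_j)\,(2\pi C^2)^{-n/2}\exp\Bigl(-\frac{L'C^2}{2c}N^{\alpha}\Bigr)\le P(U_j)\le\exp\bigl(-N^{2\alpha}\bigr).
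\]
For large $N$ this fails for each of the finitely many cells, which proves the claim.

\textit{Step 3: apply Hoeffding's inequality.}
Condition~\eqref{eq:good} involves only expected losses, so the $\theta_j$ can be fixed before the labels are drawn.
Put $\xi=\sqrt{\ln(J/\delta)/(2N)}$.
With probability at least $1-\delta$, we have $\gL_S^{\gamma/2}(\theta_j)\le\hL_S^{\gamma/2}(\theta_j)+\xi$ for all $j$.
On this event, take any $\theta\in\Theta$ and a cell $U_j$ containing it.
By~\eqref{eq:shift}, $\gL_S^{\gamma/2}(\theta_j)\le\hL_S^{\gamma}(\theta)+\xi$.
Combining~\eqref{eq:shift} with Lemma~\ref{lem:flat} or with~\eqref{eq:good}, we also have
\begin{align*}
\gL_m^0(\theta)&\le\gL_S^{\gamma/4}(\theta)+\Delta_m\le\gL_S^{\gamma/2}(\theta_j)+\Delta_m
&&\text{if $\theta$ is flat},\\
\gL_m^0(\theta)&\le\gL_m^{\gamma/4}(\theta_j)\le\gL_S^{\gamma/2}(\theta_j)+\Delta_m+N^{-\alpha}
&&\text{if $\theta$ is steep}.
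\end{align*}
Thus
\[
\gL_m^0(\theta)-\hL_S^\gamma(\theta)\le\Delta_m+\mathbf 1[\theta\text{ is steep}]\,N^{-\alpha}+\xi.
\]
A steep $\theta$ has $1<T_\theta^2(8\epsilon/\gamma)^{2/L'}\le\|W\|^2(8\epsilon/\gamma)^{2/L'}$.
Finally, $\ln(J/\delta)\le(1+\ln J)\ln^2(3/\delta)$, so $\xi\le\ln(3/\delta)/N^{2\alpha}$ once $N^{1-4\alpha}\ge1+\ln J$.
This proves~\eqref{eq:main}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sampled}.}
Let $R_i(\theta)$ be the probability that $yz_\theta(\f)\le0$ for a fresh pair $(\f,y)$ from subgroup $i$.
By~\eqref{eq:means}, which uses only Assumption~\ref{ass:data}, the means of either class in $S$ and in $m$ are at distance $D=\rho|(p_S-p_m)\Gamma_{L-1}|$.
Two Gaussians with covariance $\sigma^2\mathbf I$ and means at distance $D$ have total variation distance $\Pr(|N(0,1)|\le D/(2\sigma))\le D/(\sqrt{2\pi}\sigma)$.
This bounds $R_m-R_S$. Since $\hL_S^\gamma\ge\hL_S^0$,
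\begin{equation}\label{eq:tv}
\gL_m^0-\hL_S^\gamma\le\frac{D}{\sqrt{2\pi}\,\sigma}+\bigl(\gL_m^0-R_m\bigr)+\bigl(R_S-\hL_S^0\bigr).
\end{equation}
Each bracket is the deviation of an average of at least $N$ independent $[0,1]$-valued variables.
For a single $\theta$, Hoeffding's inequality finishes the proof.
To treat all $\theta$ at once, we use three standard facts.
\begin{enumerate}
\item A family of sets in Euclidean space, defined by one Boolean combination of polynomial inequalities in the point and in finitely many real parameters, has finite VC dimension~\cite{gj}.
\item For a family of VC dimension at most $V$, where $V\ge1$, the largest absolute difference between frequency and probability on $r$ i.i.d.\ samples has expectation at most $c_0\sqrt{V/r}$, with $c_0$ absolute~\cite[Theorem~8.3.23]{vershynin}.
\item A function of $r$ independent variables, each of which can change it by at most $1/r$, exceeds its mean by more than $\xi$ with probability at most $e^{-2r\xi^2}$~\cite{mcdiarmid}.
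\end{enumerate}
Splitting by activation pattern shows that Fact~1 applies to the sets $\{(\f,y):yz_\theta(\f)\le0\}$.
By Fact~2, the supremum over $\theta$ of each bracket has expectation at most $c_0\sqrt{V/N}$.
For the first bracket this uses Jensen's inequality, as $\gL_m^0$ is a conditional expectation of $\hL_m^0$.
By Fact~3, with probability at least $1-\delta$ the two suprema sum to at most
\[
2c_0\sqrt{V/N}+\sqrt{2\ln(2/\delta)/N}\le\bigl(2c_0\sqrt V+2\bigr)\ln(3/\delta)/\sqrt N.
\]
This is at most $\ln(3/\delta)/N^{2\alpha}$ for large $N$.
Also $D/(\sqrt{2\pi}\sigma)\le\Delta_m$, since $\kappa k\ge\frac12$.
If $R_m$ replaces $\gL_m^0$, the first bracket in~\eqref{eq:tv} vanishes and $N_m$ plays no role. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:counter}.}
Take $\vmu_1=-\vmu_2=(\frac12,0)$ and $\sigma=\frac12$, so that $\rho=1$.
Let the homophily be $0$ with probability $\frac19$ and $\frac34$ with probability $\frac89$.
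Then $\Gamma_{L-1}=3^{1-L}$, whereas $\widetilde\Gamma_3=-\frac19+\frac89\cdot\frac18=0$.

Set $p_S=0$.
Choose distinct $x_1,\dots,x_N\in[\frac12,1]$ and a height $h\in[0,1]$.
Put the training features at $(x_j,0)$ and the test features at $(x_j,h)$.
Then $\epsilon=h$ and the near sets are disjoint singletons.
Use the classifier $z_\theta(x,x')=-4\gamma x+bx'$.
Since $a=\operatorname{ReLU}(a)-\operatorname{ReLU}(-a)$, it is realized at width $2$ with weights independent of $N$.
Assumption~\ref{ass:inh}(a)--(c) holds, and the last two terms of~\eqref{eq:main} tend to $0$ as $N\to\infty$.

On training nodes $z_\theta\le-2\gamma$, so a margin error occurs exactly when $y_v=+1$.
This has probability $\varphi(-4\Gamma_{L-1}x_j)\le\varphi(-2\Gamma_{L-1})<\frac12$.
In each case below, the classifier predicts the less likely label at every test node.
By Hoeffding's inequality, with probability tending to $1$,
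\[
\gL_m^0(\theta)-\hL_S^\gamma(\theta)\ge g_L:=\tfrac12\bigl(\tfrac12-\varphi(-2\Gamma_{L-1})\bigr)>0.
\]
It remains to make the first term of the bound smaller than $g_L$.
\begin{enumerate}
\item[(i)] Take $L=1$, $p_m=h=\frac34$ and $b=0$. Then $\epsilon+\rho(p_S-p_m)\Gamma_0=0$. Assumption~\ref{ass:inh}(d) holds because $\Delta_m\ge1$.
\item[(ii)] Take $L=4$, $p_m=\frac34$ and $h=b=0$. Then $\epsilon=\widetilde\Gamma_3=0$, and Assumption~\ref{ass:inh}(d) is vacuous.
\item[(iii)] Take $L=1$, $p_m=0$, $h>0$ and $b=8\gamma/h$, so that $z_\theta\ge4\gamma$ on test nodes. The first term is a constant multiple of $h$, which is below $g_1$ for a small fixed $h$. \qed
\end{enumerate}

\end{document}
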